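# Reaching the Information Limit for Gaussian Halfspaces under Adversarial Disturbances

Claude

*Autonomous unpublished manuscript*

## Abstract

An adversary of power $\eta$ may relabel and relocate an $\eta$ fraction of a training sample. No decision-maker can guarantee true error below $\eta$. We study the cost of approaching this limit for halfspaces under the $d$-dimensional Gaussian distribution, and give a polynomial-time approximation scheme. It attains error $(1+\gamma)\eta$ in time $(d/\eta)^{\tilde O(1/\gamma^2)}$ for every halfspace, and in time $d^{\tilde O(1/\gamma)}\eta^{-O(1)}$ when both classes have mass at least a constant multiple of $\eta$. Statistical query lower bounds match both exponents up to logarithmic factors, even if the adversary only flips labels. The smaller exponent is out of reach for statistical query methods that fit the observed labels. The change of exponent occurs when the adversary becomes about strong enough to erase a class.

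## 1 Introduction

Caramanis and Mannor [CM08] asked what a decision-maker should do with data from a specific distribution after an adversary has disturbed them, when error is measured against the true classifier. They considered an adversary who flips labels and one who also moves points. Their policy lists the classifiers consistent with the observations, the version space, and mixes them according to a linear program. Its error is at most twice the power $\eta$ of the adversary. For the stronger adversary the program is exponential in the size of the version space, and they left its approximation to later work.

The optimal error is now known. Following [CBDF+99, BEK02], Blanc [Bla26] showed that it is $\eta$ when the underlying distribution is known. The cost of attaining it has remained undetermined even for Gaussian halfspaces. Klivans, Stavropoulos, Tikhonov and Vasilyan [KSTV26] obtain error $\eta+\varepsilon$ in time $d^{\tilde O(1/\varepsilon^2)}$, so error $1.01\eta$ takes them time $d^{\tilde O(1/\eta^2)}$. In polynomial time the known error is $O(\eta)$ [DKS18]. For label noise alone there are approximation schemes for the error on the *observed* labels [Dan15, DKK+21, Pro26]. These give true error $(2+\gamma)\eta$ by the triangle inequality.

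The exponent $1/\varepsilon^2$ is the optimal one for agnostic learning with statistical queries [KKMS08, DKPZ21], and one might expect it to be optimal here too. We show that this depends on the power of the adversary. Let $p$ be the mass of the smaller class, and let $C$ be an absolute constant. For error $(1+\gamma)\eta$ we prove the following bounds.

| True classifier | Time, move-and-flip adversary | Statistical query cost, flip-only adversary |
|---|---|---|
| $p\ge C\eta$ | $d^{\tilde O(1/\gamma)}\eta^{-O(1)}$ | $d^{\Omega(1/\gamma)}$ |
| any halfspace | $(d/\eta)^{\tilde O(1/\gamma^2)}$ | $d^{\Omega(1/\gamma^2)}$, at $\eta=1/10$ |

In particular, error $1.01\eta$ is attainable in polynomial time for all halfspaces and all $\eta$. In the first row, error $\eta+\varepsilon$ has exponent $\tilde O(1+\eta/\varepsilon)$ in place of $\tilde O(1/\varepsilon^2)$. In that same regime, finding even one approximate member of the version space has statistical query cost $d^{\tilde\Omega(1/\gamma^2)}$.

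The faster policy therefore does not try to fit the labels. It takes a rough normal direction and, on each line parallel to it, pushes the positive labels to one end. This is Ehrhard's symmetrization [Ehr83], and it replaces the labels by a threshold on each line. The policy then smooths the threshold across lines. Both steps are contractions in $L_1$, so neither amplifies the disturbance. Smoothing for time $s$ costs degree about $1/s$. It moves a discontinuous classifier by order $\sqrt s$, but moves the true threshold, which is smooth, only by order $s$. This is the source of the quadratic saving.

Several ingredients are borrowed. Localization to a band comes from [ABL17, Dan15]. The constraint in our linear program is the one enforced by the polynomial filter of [KSTV25]. Truncated Ornstein–Uhlenbeck smoothing is used in [PSW26], and nonnegative approximations of indicators appear in [LMZ26]. The lower bounds use the hidden-direction method of [DKS17, DKPZ21].

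Section 2 fixes the model and the tools. Section 3 gives the two policies and then the adversary's strategies. Section 4 locates the change of exponent as the power of the adversary grows.

## 2 Setup and Definitions

### 2.1 The Learning Model

Let $\mu$ be the standard Gaussian measure on $\mathbb R^d$, $d\ge2$, or on a subspace. Norms and inner products of functions refer to $\mu$, and $\mu(f)$ is the integral of $f$. We write $\varphi$ and $\Phi$ for the normal density and distribution function, and $\bar\Phi=1-\Phi$. The function $\mathcal I=\varphi\circ\Phi^{-1}$ is concave and satisfies $\mathcal I(x)\le x\sqrt{2\log(1/x)}$.

The true classifier is $h(x)=\mathbf 1[u\cdot x\ge b]$ with $|u|=1$, which we identify with its positive region. Let $\mathcal H_p$ be the set of halfspaces with $p\le\mu(h)\le1-p$. A mixed strategy is a function $g:\mathbb R^d\to[0,1]$ giving the probability of predicting $1$. It need not be a mixture of halfspaces. Its error is $\|g-h\|_1$.

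The letters $c,C$ denote positive absolute constants, and $\tilde O$ hides powers of the logarithm of its argument. Throughout, $0<\eta\le1/2$ and $0<\gamma\le1/4$. We suppress the routine rounding of real numbers.

### 2.2 The Noise Model and the Decision-Maker

**Definition 1** *A move-and-flip adversary of power $\eta$ inspects $n$ independent pairs $(x_i,h(x_i))$ with $x_i\sim\mu$, deletes at most $\eta n$ of them, and inserts equally many arbitrary pairs. A flip-only adversary of power $\eta$ chooses a distribution of $(x,y)$ with $x\sim\mu$ and $\Pr[y\ne h(x)]\le\eta$.*

Our policies know $\eta$ and face the first adversary, which is the nasty noise of [BEK02]. This covers both adversaries of [CM08]. Indeed, a large sample from a distribution within total variation $\eta$ of the true one can be coupled to differ from a clean sample in at most $(1+\gamma)\eta n$ places, with high probability.

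Error $\eta$ is unavoidable. Take two halfspaces through the origin that disagree on mass $2\eta$, and label that region with fair coins. Either could be the true classifier, and the two errors of any $g$ sum to at least $2\eta$.

### 2.3 Tools

Let $H_\alpha$ be the orthonormal Hermite polynomials, and let $f^{=j}$ be the degree-$j$ component of $f$. The Ornstein–Uhlenbeck operator
$$U_sf(x)=\mathbb E_{Y\sim\mu}\,f\big(e^{-s}x+\sqrt{1-e^{-2s}}\,Y\big)$$
is self-adjoint, contracts $L_1$, and multiplies $f^{=j}$ by $e^{-sj}$. Its generator is $\mathcal Lf=\Delta f-x\cdot\nabla f$, so $\|U_sf-f\|_1\le s\|\mathcal Lf\|_1$. For polynomials $P$ of degree at most $D$, and for $q\ge2$, hypercontractivity [O'D14] gives
$$\|P\|_2\le3^D\|P\|_1,\qquad \|f^{=j}\|_2\le q^{j/2}\|f\|_{q/(q-1)}.\tag{2.1}$$

Two halfspaces with the same threshold $b$ and normals at angle $2\theta$ disagree on mass [Owe56]
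$$\frac2\pi\int_0^\theta e^{-b^2/(2\cos^2\vartheta)}\,d\vartheta.\tag{2.2}$$
Taking $2\theta=\arccos e^{-s}\le\sqrt{2s}$ shows that every halfspace satisfies
$$\|U_sh-h\|_1\le2\sqrt s\,\mathcal I(\mu(h)).\tag{2.3}$$

**Definition 2** *Points $x_1,\dots,x_n$ are $(D,k,\xi)$-regular if*
$$\Big|\frac1n\sum_i\mathbf 1_S(x_i)P(x_i)-\mu(\mathbf 1_SP)\Big|\le\xi\|P\|_2$$
*whenever $\deg P\le D$ and $S$ is defined by at most $2k+2$ polynomial inequalities of degree at most $D$.*

These sets have VC dimension $V=\mathrm{poly}(k,d^D)$. For $P=H_\alpha$, the expected supremum over $S$ is $O(\sqrt{V/n})$ [vdVW96, Theorem 2.14.1]. Summing over $\alpha$ and applying Markov's inequality, $\mathrm{poly}(d^D,k,1/\xi,1/\delta)$ Gaussian points are regular with probability $1-\delta$. Regularity is uniform, so it applies to regions chosen from the corrupted data.

We use two known algorithms.

**Fact 3** ([DKS18]) *Against a move-and-flip adversary of power $\eta$, one can find a halfspace of error at most $C_0\eta$ with probability $1-\delta$, in time $\mathrm{poly}(d,1/\eta,1/\delta)$. Here $C_0$ is an absolute constant.*

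To pass from success probability $2/3$ to $1-\delta$, cut the whole sample into batches and run the algorithm on each with power $100\eta$. At most one batch in a hundred is corrupted more heavily. Failures on the others are dominated by independent events of probability at most $1/3$, as one sees by giving each batch its worst corruption. So most outputs are accurate, and we select one that is close to more than half of them.

For polynomials in $v$, write $P\preceq P'$ if $P'-P$ is a sum of squares.

**Fact 4** ([KS17, Section 5]) *Suppose a subset $S$ of at least $\alpha N$ among $N$ given points in $\mathbb R^d$ satisfies*
$$\frac1{|S|}\sum_{x\in S}\big((x-x_*)\cdot v\big)^{2m}\preceq B^{2m}|v|^{2m}$$
*for some $x_*$. In time $(Nd)^{O(m)}$ one can list $O(1/\alpha)$ vectors, one of which is within $O(B\alpha^{-1/m})$ of $x_*$.*

In [KS17] the center is the mean of $S$. Our hypothesis places that mean within $B$ of $x_*$, and recentering changes $B$ by a constant factor.

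## 3 Efficient Strategies and Worst-Case Noise

### 3.1 A Linear Program for the Smoothed Labels

Let $W$ be a subspace of dimension at most $k$, possibly $\{0\}$, and write $x=(x_W,z)$ with $z\in W^\perp$. A *cell* is the set of $x$ for which $x_W$ lies in a given box. Fix a cell of mass $M$. For each label $y$, define
$$F_y(z)=\Pr[h(x)=y\mid z,\ x\text{ in the cell}].$$
Let $a_y$, $r_y$ and $\hat n_y$ be the numbers of inserted, deleted and observed points with label $y$ in the cell, each divided by $n$. The decision-maker also draws a reference sample $x'_1,\dots,x'_n$ from $\mu$.

**Proposition 5** *Let $0<s\le1$, $0<\tau\le1/2$ and $D=\lceil Cs^{-1}\log^3(2/\tau)\rceil$. Suppose the clean and reference samples are $(D,k,\tau3^{-D}M/4)$-regular. A linear program of size $\mathrm{poly}(n,d^D)$ yields a polynomial $Q_y$ on $W^\perp$ with*
$$M\|Q_y-U_sF_y\|_1\le r_y+(1+\tau)a_y+\tau M,\tag{3.1}$$
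$$M\|Q_y\|_1\le(1+\tau)\hat n_y+\tau M.\tag{3.2}$$

Exact smoothing would charge the disturbance with coefficient one, because it preserves positivity. The next lemma recovers enough positivity at low degree.

**Lemma 6** *Let $\psi$ take values in $[0,2]$, and let $0<s\le1$ and $0<\tau\le1/3$. Some polynomial $S\ge0$ of degree $O(s^{-1}\log^3(1/\tau))$ has $\|S-U_s\psi\|_1\le\tau$.*

PROOF. Add $\tau/2$ to $\psi$ and put $f=U_s\psi$, so that $\tau/2\le f\le3$. We approximate $\sqrt f$ and then square.

For a homogeneous polynomial $T$, let $[T]$ be the Hilbert–Schmidt norm of its symmetric tensor. Symmetrization is an orthogonal projection, so $[TT']\le[T][T']$.

Fix $x$. Let $\psi_x(y)=\psi(e^{-s}x+\sqrt{1-e^{-2s}}\,y)$ and $\lambda=(e^{2s}-1)^{-1/2}\le(2s)^{-1/2}$. Then
$$f(x+v)=\mathbb E\,\psi_x(Y+\lambda v)=\sum_\alpha\lambda^{|\alpha|}\langle\psi_x,H_\alpha\rangle\frac{v^\alpha}{\sqrt{\alpha!}}.$$
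The degree-$j$ term $T_j$ therefore has $[T_j]=\lambda^j\|\psi_x^{=j}\|_2/\sqrt{j!}$. With $q=\log(6/\tau)$, (2.1) gives
$$\|\psi_x^{=j}\|_2\le q^{j/2}\,3^{1/q}f(x)^{1-1/q}\le e\,q^{j/2}f(x).$$
For $r=1/(4\lambda\sqrt q)$ it follows that $\sum_{j\ge1}r^j[T_j]/f(x)\le e/3<1$.

Expand $\sqrt{f(x+v)}=\sqrt{f(x)}\,\big(1+\sum_{j\ge1}T_j/f(x)\big)^{1/2}$ by the binomial series, whose coefficients have absolute sum $2$. By submultiplicativity, the degree-$m$ term has norm at most $2\sqrt3\,r^{-m}$. Hence $|\nabla^m\sqrt f|\le4\,m!\,r^{-m}$ everywhere, in Hilbert–Schmidt norm. Now
$$\mathbb E|\nabla^m\sqrt f|^2=\sum_jj(j-1)\cdots(j-m+1)\,\|(\sqrt f)^{=j}\|_2^2.$$
So for $K\ge2m$, the degree-$K$ Hermite truncation $P$ of $\sqrt f$ satisfies
$$\|P-\sqrt f\|_2\le4\Big(\frac{2m^2}{r^2K}\Big)^{m/2}.$$
Choose $m=\lceil\log(32/\tau)\rceil$ and $K=\lceil16e^2m^2q/s\rceil$. The right side is then at most $\tau/8$. By Cauchy–Schwarz, $\|P^2-f\|_1\le2\sqrt3\,\tau/8\le\tau/2$. Take $S=P^2$. □

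PROOF. (**of Proposition 5**) Let $i$ range over the observed points with label $y$ in the cell, and put $B=8/\tau$. Solve
$$\begin{array}{ll}\max:&\sum_i\omega_i\\[2pt] \text{s.t.}:&\dfrac1{Mn}\sum_i\omega_iH_\alpha(z_i)=\dfrac1n\sum_jc_jH_\alpha(z'_j),\qquad|\alpha|\le D,\\[6pt]&0\le\omega_i\le1,\qquad|c_j|\le B.\end{array}$$
Let $X$ be the measure with mass $\omega_i/(Mn)$ at $z_i$, and output
$$Q_y=\sum_{|\alpha|\le D}e^{-s|\alpha|}X(H_\alpha)H_\alpha.$$

Let $T$ be the empirical measure of the $z'_j$. For a measure $\sigma$, write $|\sigma|$ for its mass and set $\|\sigma\|_*=\sup_{\deg P\le D}|\sigma(P)|/T(|P|)$. By duality, suitable $c_j$ exist exactly when $\|X\|_*\le B$.

Give each point mass $1/(Mn)$, and let $\nu$, $R$ and $A$ be the measures of the clean, deleted and inserted points with label $y$ in the cell. For $\deg P\le D$, regularity and (2.1) give
$$|\nu(P)-\langle F_y,P\rangle|\le\tfrac\tau4\|P\|_2,\qquad\nu(|P|)\le2\|P\|_1,\qquad\tfrac12\|P\|_1\le T(|P|)\le2\|P\|_1.$$
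In particular $\|\sigma\|_*\le4$ whenever $0\le\sigma\le\nu$.

Write $X=\nu-R'+A'$ with $R\le R'\le\nu$ and $0\le A'\le A$. Then $\|A'\|_*\le B+4$, so the measure $(\nu-R)+\frac{B-4}{B+4}A'$ is also feasible. Optimality of $X$ implies
$$|R'|\le|R|+\tau|A|.\tag{3.3}$$

Let $\tau_1=\tau^2/100$. Take any $\psi$ with $|\psi|\le1$, and let $P$ be the degree-$D$ truncation of $U_s\psi$. Then $\|P\|_2\le1$, $\|P-U_s\psi\|_2\le e^{-sD}\le\tau_1$, and $\langle\psi,Q_y\rangle=X(P)$. Hence
$$\langle\psi,Q_y-U_sF_y\rangle\le\tau/4+\tau_1+A'(P)-R'(P).$$
By Lemma 6, each of $1\pm P$ is within $2\tau_1$ in $L_1$ of a nonnegative polynomial of degree at most $D$. Therefore
$$A'(1-P)\ge-4(B+4)\tau_1,\qquad R'(1+P)\ge-16\tau_1.$$
Together these give $\langle\psi,Q_y-U_sF_y\rangle\le|A'|+|R'|+\tau$. Taking the supremum over $\psi$ and using (3.3) proves (3.1).

For (3.2), repeat the argument with $\nu=0$ and $F_y=0$, regarding every observed point as inserted. □

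### 3.2 The Decision-Maker When Both Classes Are Large

**Proposition 7** *Let $C_1=11C_0$ and suppose $h\in\mathcal H_{C_1\eta}$. With probability $1-\delta$, one can find a deterministic classifier of error $(1+O(\gamma))\eta$ in time $d^{O(\gamma^{-1}\log^3(1/\gamma))}(\eta\delta)^{-O(1)}$.*

Let $w$ be a unit vector at an acute angle $\theta$ to $u$, and write $x=(t,z)$ with $t=w\cdot x$. Then
$$h=\mathbf 1[\Phi(t)\ge\Psi(z)],\qquad\Psi=\Phi(\ell),\qquad\ell=\beta+\alpha\zeta.$$
Here $\alpha=\tan\theta$, $\beta=b/\cos\theta$, and $\zeta$ is the coordinate of $z$ along some unit vector. Differentiation gives
$$|\nabla\Psi|=\alpha\varphi(\ell),\qquad\mathcal L\Psi=-\alpha\varphi(\ell)(\alpha\ell+\zeta).\tag{3.4}$$

Given $J=[j_0,j_1]\subseteq[0,1]$, apply Proposition 5 to the cell $\{\Phi(t)\in J\}$, of mass $M=j_1-j_0$. The policy outputs
$$g=\mathbf 1\big[\Phi(t)\ge j_1-MQ(z)\big],\qquad Q=\tfrac12(1+Q_1-Q_0).\tag{3.5}$$
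Let $\Psi_J$ be $\Psi$ clipped to $J$.

**Lemma 8** *The classifier (3.5) has error at most*
$$(1+\tau)\eta+\tau M+\|\Psi-\Psi_J\|_1+s\|\mathcal L\Psi\|_1.$$

PROOF. We have $F_1=\frac12(1+F_1-F_0)$, and insertions and deletions each total at most $\eta$. So (3.1) gives $M\|Q-U_sF_1\|_1\le(1+\tau)\eta+\tau M$.

The variable $\Phi(t)$ is uniform and independent of $z$. Hence the error is at most $\|j_1-MQ-\Psi\|_1$, and $MF_1=j_1-\Psi_J$. The claim follows from
$$j_1-MQ-\Psi=M(U_sF_1-Q)+U_s(\Psi_J-\Psi)+(U_s\Psi-\Psi).\qquad\square$$

**Lemma 9** *Let $p=\bar\Phi(|b|)$, and let $h_0=\mathbf 1[w\cdot x\ge b_0]$ have error $\rho<p/10$. Then $\theta$ is acute, $\|\Psi-\Phi(b_0)\|_2\le C\rho$, and $\|\mathcal L\Psi\|_1\le C\rho$.*

PROOF. If $\theta\ge\pi/2$, then $\mu(hh_0)\le\mu(h)\mu(h_0)$. This would give
$$\rho\ge\mu(h)(1-\mu(h_0))+\mu(h_0)(1-\mu(h))\ge p,$$
so $\theta$ is acute.

The reflection $z\mapsto-z$ fixes $h_0$ and turns the normal of $h$ through the angle $2\theta$. Thus (2.2) is at most $2\rho$. Substituting $y=\tan\vartheta$,
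$$\rho\ge\frac{e^{-b^2/2}}\pi\int_0^\alpha\frac{e^{-b^2y^2/2}}{1+y^2}\,dy\ge\frac{\varphi(b)}5\min\Big\{\alpha,\frac1{1+|b|}\Big\}.$$
Since $p\le2\varphi(b)/(1+|b|)$ and $\rho<p/10$, the minimum is $\alpha$. Therefore $\alpha\varphi(b)\le5\rho$, $\alpha\le1$ and $\alpha|\beta|\le\sqrt2$.

As $|\beta|\ge|b|$, we have $\varphi(\ell)\le\varphi(b)e^{2|\zeta|}$. By (3.4), both $\|\nabla\Psi\|_2$ and $\|\mathcal L\Psi\|_1$ are $O(\rho)$. Finally $|\mathbb E\Psi-\Phi(b_0)|=|\mu(h)-\mu(h_0)|\le\rho$, and the Gaussian Poincaré inequality completes the proof. □

PROOF. (**of Proposition 7**) Obtain $h_0$ from Fact 3, so that Lemma 9 applies with $\rho\le C_0\eta$. Use (3.5) with
$$J=[\Phi(b_0)-\eta/\gamma,\ \Phi(b_0)+\eta/\gamma]\cap[0,1],\qquad s=\gamma,\qquad\tau=\gamma^2.$$
Then $\eta\le M\le2\eta/\gamma$. The inequality $(y-L)_+\le y^2/(4L)$ gives
$$\|\Psi-\Psi_J\|_1\le\frac\gamma{4\eta}\|\Psi-\Phi(b_0)\|_2^2=O(\gamma\eta).$$
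Lemma 8 now bounds the error by $\eta+O(\gamma\eta)$. The degree is $D=O(\gamma^{-1}\log^3(1/\gamma))$, and $\mathrm{poly}(d^D,1/\eta,1/\delta)$ points provide the required regularity. □

### 3.3 The Decision-Maker When a Class Can Be Erased

**Proposition 10** *For every halfspace $h$, with probability $1-\delta$ one can find a mixed strategy of error $(1+O(\gamma))\eta$ in time $(d/(\eta\delta))^{\tilde O(1/\gamma^2)}$.*

Observed label frequencies are within $2\eta$ of the true ones. If both are at least $(C_1+2)\eta$, we use Proposition 7. Otherwise we rename the labels so that
$$\mu(h)\le C_2\eta,\qquad C_2=C_1+4.$$
The data may now reveal nothing about $u$. Call $h$ *visible* if at least $\gamma\eta n$ clean positive points survive, and *erased* otherwise. The decision-maker cannot tell which case holds, so one output must serve for both.

In this subsection $k=O(1/\gamma)$ and $D=O(\gamma^{-2}\log^4(1/\gamma))$. We take both samples to be $(D,k,(\gamma\eta/d)^{CD})$-regular.

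**Lemma 11** *One can find a set $\Omega_0$, either $\mathbb R^d$ or a union of at most $k$ halfspaces, with $\mu(\Omega_0)\le\gamma^{-O(1)}\eta$. If $h$ is visible, then $\mu(h\setminus\Omega_0)\le\gamma\eta$.*

PROOF. Let $\Lambda=C\sqrt{\log(1/\gamma)}$ with $C$ large, and let $\Gamma_0=C_2e^{4\Lambda^2}$. If $\Gamma_0\eta\ge1$, take $\Omega_0=\mathbb R^d$. Otherwise $\bar\Phi(b)<e^{-4\Lambda^2}$, so $b\ge2\Lambda$.

Run Fact 4 on the observed positive points, with $\alpha=\gamma/(C_2+2)$, $m=\lceil\log(1/\alpha)\rceil$ and $B=O(\sqrt m)$. For each nonzero listed vector, take the halfspace of mass $\Gamma_0\eta$ whose normal points in its direction. Let $\Omega_0$ be their union.

Suppose $h$ is visible. Conditionally on $h(x)=1$, we have $x-bu=yu+z$. Here $z$ is Gaussian on $u^\perp$, and $y\ge0$ is stochastically dominated by the absolute value of a standard normal. Using $(P+P')^{2m}\preceq4^m(P^{2m}+P'^{2m})$, we get
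$$\mathbb E\big[((x-bu)\cdot v)^{2m}\mid h(x)=1\big]\preceq2(8m)^m|v|^{2m}.$$
Visibility implies $\mu(h)\ge\gamma\eta/2$. Regularity then puts the corresponding moment tensor of the clean positive points within Hilbert–Schmidt distance $1$ of this one, which adds at most $|v|^{2m}$ to the bound.

The survivors form at least an $\alpha$ fraction of both the clean and the observed positive points. Passing to them discards squares and multiplies the bound by at most $1/\alpha\le e^m$. So Fact 4 applies, and some listed vector is within $\Lambda$ of $bu$.

Its direction $w$ makes an acute angle $\theta$ with $u$, and $\sin\theta\le\Lambda/b$. Conditionally on $h(x)=1$, there is a standard normal $\zeta$ with
$$w\cdot x\ge b\cos\theta-|\zeta|\sin\theta\ge b-(\Lambda^2+\Lambda|\zeta|)/b.$$
Thus $w\cdot x\ge b-2\Lambda^2/b$, except with conditional probability $2e^{-\Lambda^2/2}\le\gamma/C_2$. Since $\varphi/\bar\Phi\le2b$ on $(-\infty,b]$, this halfspace has mass at most $e^{4\Lambda^2}\bar\Phi(b)\le\Gamma_0\eta$. It is therefore contained in $\Omega_0$. □

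PROOF. (**of Proposition 10**) There are three steps.

(i) *The cells.* Let $W$ be the span of the normals defining $\Omega_0$, with $W=\{0\}$ if $\Omega_0=\mathbb R^d$. Divide $W$ into cubes of diameter $\gamma\eta$. Keep those that meet both $\Omega_0$ and the centered ball of radius $\sqrt k+\sqrt{2\log(1/(\gamma\eta))}$. Let $\Omega$ be the union of the corresponding cells.

Each cell has mass at least $(\gamma\eta)^{O(k)}$. Also $\mu(\Omega)\le\Gamma\eta$, where $\Gamma=2k\Gamma_0=\gamma^{-O(1)}$. If $h$ is visible, then $\mu(h\setminus\Omega)\le2\gamma\eta$.

Apply Proposition 5 in every cell, with $s=\gamma^2/\log\Gamma$ and $\tau=\gamma/\Gamma$. From now on $Q_y$ and $F_y$ denote the resulting piecewise functions on $\Omega$, and $a_y,r_y,\hat n_y$ denote totals over $\Omega$. We write $\lesssim$ for an inequality that holds up to an additive $O(\gamma\eta)$.

(ii) *Smoothing changes $h$ little on $\Omega$.* We have $F_1=h$ unless $|u\cdot x-b|\le\gamma\eta$, an event of mass at most $\gamma\eta$. For fixed $x_W$, the function $h$ is a halfspace in $z$ or a constant. Applying (2.3) for each $x_W$ and then the concavity of $\mathcal I$,
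$$\int_\Omega|U_sF_1-h|\,d\mu\le\gamma\eta+2\sqrt s\,\mu(\Omega)\,\mathcal I\Big(\frac{\mu(h\cap\Omega)}{\mu(\Omega)}\Big)\le\gamma\eta+2C_2\eta\sqrt{2s\log\Gamma}\lesssim0.$$
So on $\Omega$ we may measure error against $U_sF_1$.

(iii) *The output.* Put $a=a_0+a_1\le\eta$ and $r=r_0+r_1\le\eta$. The decision-maker can compute the surplus of points in $\Omega$,
$$E=\big(\hat n_0+\hat n_1-\mu(\Omega)\big)_+.$$
By regularity, $E=(a-r)_++O(\gamma\eta)$.

If $\hat n_1\le E$, output $g=0$. An erased $h$ has $\mu(h)\lesssim\eta$. A visible $h$ has $\mu(h)\lesssim\hat n_1+r_1\le E+r\lesssim\eta$.

Otherwise put $\lambda=E/\hat n_1$. Output $g=0$ outside $\Omega$, and on $\Omega$ output
$$\tfrac12(1-Q_0)+\tfrac12(1-\lambda)Q_1,$$
clipped to $[0,1]$. Clipping cannot increase the error. If $h$ is visible, (3.1) and (3.2) give
$$\|g-h\|_1\lesssim\tfrac12(a+r)+\tfrac12\lambda\hat n_1\lesssim\tfrac12(a+r)+\tfrac12(a-r)_+=\max(a,r)\le\eta.$$

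If $h$ is erased, all but $\gamma\eta n$ of its points were deleted. Hence
$$\mu(h\cap\Omega)\lesssim r_1,\qquad\mu(h\setminus\Omega)\lesssim\eta-r,\qquad\hat n_1\lesssim a_1.$$
Before clipping, $g-U_sF_1=\frac12(U_sF_0-Q_0)+\frac12(1-\lambda)Q_1-\frac12U_sF_1$. Therefore
$$\int_\Omega|g-h|\,d\mu\lesssim\tfrac12(a_0+r_0)+\tfrac12(\hat n_1-E)+\tfrac12r_1\lesssim\tfrac12(a+r-E)\lesssim r.$$
Adding the error outside $\Omega$ gives $\|g-h\|_1\lesssim\eta$.

The number of cells, the sample size, the linear programs and the call to Fact 4 all fit within the stated time. □

### 3.4 The Adversary

A statistical query (SQ) policy asks for expectations of functions $\chi(x,y)\in[-1,1]$ under the observed distribution, and receives answers accurate to a tolerance $\xi$. If it asks $N$ queries, its *cost* is $N/\xi^2$. Its guarantee must hold for all valid answers, in expectation over its own coins.

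**Proposition 12** *Consider SQ policies against a flip-only adversary of power $\eta$. In (a) and (c), assume $\eta\le1/4$, $\gamma\le c$ and $d\ge(\gamma\eta)^{-C}$.*

(a) *Error $(1+\gamma)\eta$ on $\mathcal H_{1/2}$ requires cost $d^{\Omega(1/\gamma)}$.*

(b) *Fix $\eta\le1/10$. For all sufficiently small $\varepsilon$ and $d\ge\varepsilon^{-C}$, error $\eta+\varepsilon$ on $\mathcal H_{\eta-\eta^2}$ requires cost $d^{\Omega_\eta(1/\varepsilon^2)}$.*

(c) *Disagreement at most $(1+\gamma)\eta$ with the observed labels, on $\mathcal H_{1/2}$, requires cost $d^{\Omega(1/(\gamma^2\log(1/\gamma)))}$.*

In this subsection labels are $\pm1$. Strategies and noisy labelings are represented by their conditional means in $[-1,1]$. Two of them disagree with probability $\operatorname{dis}(f,g)=(1-\langle f,g\rangle)/2$.

**Lemma 13** *For each $K\ge1$ there are functions $G_\sigma:\mathbb R\to[-1,1]$, jointly measurable in $(\sigma,\zeta)$ and orthogonal to all polynomials of degree at most $K$, with*
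$$\mathbb E[G_\sigma(\zeta)\operatorname{sign}(\zeta-\sigma)]\ge\frac{\varphi(\sigma)}{4\sqrt K}-\frac1K.$$
*For $|\sigma|\le1$ and $K\ge10^4$, this is at least $1/(20\sqrt K)$.*

PROOF. Let $\omega=4\sqrt K$. The degree-$K$ Hermite truncation of $e^{i\omega\zeta}$ has squared norm $\Pr[\mathrm{Poisson}(\omega^2)\le K]\le2^Ke^{-8K}$. By (2.1), $|\mathbb E[P(\zeta)e^{i\omega\zeta}]|\le e^{-2K}\|P\|_1$ whenever $\deg P\le K$.

By Hahn–Banach, there are functions $\psi_1,\psi_2$ bounded by $e^{-2K}$ whose moments up to degree $K$ agree with those of $\sin\omega\zeta$ and $\cos\omega\zeta$, respectively. Set
$$G_\sigma=\tfrac12\big[\sin\omega(\zeta-\sigma)-\psi_1\cos\omega\sigma+\psi_2\sin\omega\sigma\big].$$
Two integrations by parts, with $\int|\varphi''|\le1$, give
$$\int_0^\infty\sin(\omega y)\,[\varphi(\sigma+y)+\varphi(\sigma-y)]\,dy\ge\frac{2\varphi(\sigma)}\omega-\frac1{\omega^2}.$$
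So the correlation is at least $\varphi(\sigma)/\omega-1/(2\omega^2)-e^{-2K}$, which implies the claim. □

Write $x=(t,z)\in\mathbb R\times\mathbb R^{d-1}$. For a function $f(t,\zeta)$ and a unit vector $v$, let $f_v(x)=f(t,v\cdot z)$ and $\bar f(t)=\mathbb E_\zeta f(t,\zeta)$.

**Lemma 14** *Let $q$ and $f$ take values in $[-1,1]$. Suppose that, for each $t$, the function $q(t,\cdot)-\bar q(t)$ is orthogonal to all polynomials of degree at most $K$. Let $0<\varepsilon<1$ and $d\ge256K^2\varepsilon^{-4}$. Given an SQ policy of cost at most $d^{K/4}$, let $g_0$ be its expected output under exact answers for the labeling $\bar q$. Then for some $v$ and some valid answers for the labeling $q_v$, its output $g$ satisfies*
$$\mathbb E\operatorname{dis}(g,f_v)\ge\operatorname{dis}(g_0,\bar f)-\varepsilon.$$

PROOF. Let $v,v'$ be independent uniform unit vectors, and put $\Delta_v=q_v-\bar q$. Hermite expansion in $\zeta$ gives $|\langle\Delta_v,\Delta_{v'}\rangle|\le|v\cdot v'|^K$. So the operator $\mathbb E_v[\Delta_v\otimes\Delta_v]$ has Hilbert–Schmidt norm at most
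$$\big(\mathbb E|v\cdot v'|^{2K}\big)^{1/2}\le(4K/d)^{K/2}.$$

The values of a query $\chi$ under $q_v$ and $\bar q$ differ by $\langle\chi',\Delta_v\rangle$, where $\chi'(x)=\frac12(\chi(x,1)-\chi(x,-1))$. By Markov's inequality, this exceeds $\xi$ in absolute value with probability at most $\xi^{-2}(4K/d)^{K/2}$.

Answer each query with its value under $\bar q$ whenever that is valid. The run then coincides with the run under $\bar q$, except with probability at most $d^{K/4}(4K/d)^{K/2}\le\varepsilon/2$. Finally,
$$\|\mathbb E_vf_v-\bar f\|_2^2\le\mathbb E|v\cdot v'|\le(d-1)^{-1/2}\le\varepsilon^2/4.$$
The claimed inequality therefore holds on average over $v$. □

PROOF. (**of Proposition 12**) In each part we suppose that the cost is at most $d^{K/4}$, for a $K$ to be specified, and show that the guarantee fails.

(a) Let $f=\operatorname{sign}(t+\theta\zeta)$, where $\arctan\theta=\pi(1+3\gamma)\eta$. Then $\pi\eta\le\theta\le2$. The minimum of $\operatorname{dis}(\cdot,\bar f)$ is attained by $\operatorname{sign}t$ and equals $(1+3\gamma)\eta$.

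Put $K=\lfloor1/(6400\gamma)\rfloor$ and $\kappa=1/(40\sqrt K)$. Let $q=G_{-t/\theta}(\zeta)$ on the strip $|t|\le\theta\kappa$, and $q=\operatorname{sign}t$ elsewhere. For each $t$ in the strip, $q$ has correlation at least $2\kappa$ with $f$, while $\operatorname{sign}t$ has correlation $|\bar f(t)|\le\kappa$. The strip has mass at least $\theta\kappa/2$, so
$$\operatorname{dis}(q_v,f_v)\le(1+3\gamma)\eta-\theta\kappa^2/4\le\eta.$$
Thus $q_v$ is a legal disturbance of $f_v$. Lemma 14 with $\varepsilon=\gamma\eta$ forces error at least $(1+2\gamma)\eta$.

(b) We play a hidden halfspace against halfspaces that face the opposite way. Fix $t_2$ with $\bar\Phi(t_2)=\eta-\eta^2$. Let $f=\operatorname{sign}(t+\zeta-\beta)$, where $\beta<0$ will be chosen so that the negative class has mass
$$p_1=\Phi(\beta/\sqrt2)\in[\eta-\eta^2,\ \eta+2\eta^2].$$
Put $t_0=2\beta-t_2$. Log-concavity gives $\bar\Phi(x+y)\le2\bar\Phi(x)\bar\Phi(y)$ for $x,y\ge0$, so $\Phi(t_0)\le4p_1^2\eta\le0.6\eta^2$. Define $t_1\in(0,t_2)$ by
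$$\Phi(t_0)+\tfrac12\big(\Phi(t_2)-\Phi(t_1)\big)=\eta^2.$$
The interval $[t_1,t_2]$ has mass at least $0.8\eta^2$.

Let $\bar q$ equal $-1$ for $t<t_0$, zero on $[t_1,t_2]$, and $+1$ elsewhere. For each $\sigma\in[t_1,t_2]$, the halfspace $h_\sigma=\operatorname{sign}(\sigma-t)$ lies in $\mathcal H_{\eta-\eta^2}$ and has $\operatorname{dis}(\bar q,h_\sigma)=\eta$.

Since $\operatorname{dis}(\bar q,1)=\eta^2$, we have $|\operatorname{dis}(\bar q,\bar f)-p_1|\le\eta^2$. For $5\varepsilon\le\eta^2$, the intermediate value theorem therefore gives a $\beta$ with
$$\operatorname{dis}(\bar q,\bar f)=\eta+5\varepsilon.$$
Let $q=G_{\beta-t}(\zeta)$ on $[t_1,t_2]$, and $q=\bar q$ elsewhere. On this interval $|\beta-t|$ is bounded in terms of $\eta$. For large $K$, Lemma 13 gives $\operatorname{dis}(q_v,f_v)\le\eta+5\varepsilon-c_\eta/\sqrt K$. This is at most $\eta$ for $K=\lfloor(c_\eta/(5\varepsilon))^2\rfloor$.

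Suppose the policy has error at most $\eta+\varepsilon$. The labeling $\bar q$ is legal for every $h_\sigma$, and $q_v$ is legal for $f_v$. Using Lemma 14 for the second inequality,
$$\operatorname{dis}(g_0,h_\sigma)\le\eta+\varepsilon\ \text{ for all }\sigma\in[t_1,t_2],\qquad\operatorname{dis}(g_0,\bar f)\le\eta+2\varepsilon.\tag{3.6}$$

The function $\bar f(t)=2\Phi(t-\beta)-1$ is increasing, is positive on $[t_1,t_2]$, and has $\bar f(t_0)=-\bar f(t_2)$. Define $\bar h$ to be $1$ for $t<t_1$, $-\bar f(t)/\bar f(t_2)$ on $[t_1,t_2]$, and $-1$ for $t>t_2$. It is nonincreasing, so it is a mixture of the $h_\sigma$.

With $\lambda=1/(1+\bar f(t_2))\ge1/2$, put $m=\lambda\bar f+(1-\lambda)\bar h$. Then
$$m(t)=\begin{cases}\lambda(\bar f(t)+\bar f(t_2)),&t<t_1,\\0,&t_1\le t\le t_2,\\\lambda(\bar f(t)-\bar f(t_2)),&t>t_2.\end{cases}$$
So $\bar q=\operatorname{sign}m$ almost everywhere, and
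$$\operatorname{dis}(g_0,m)\ge\operatorname{dis}(\bar q,m)=\eta+5\lambda\varepsilon>\eta+2\varepsilon.$$
This contradicts (3.6).

(c) Choose $t_0$ with $\Pr[|t|\le t_0]=2(1+3\gamma)\eta$, so that $2\eta\le t_0\le1$. Let $\theta=t_0/\sqrt{2\log K}$ and $f=\operatorname{sign}(t+\theta\zeta)$. Let $q$ equal $G_{-t/\theta}(\zeta)$ for $|t|\le\theta$, zero for $\theta<|t|\le t_0$, and $\operatorname{sign}t$ elsewhere.

The event that $|t|>t_0$ and $f\ne\operatorname{sign}t$ has probability at most $\theta\int_{t_0/\theta}^\infty\bar\Phi\le\theta/K$. Hence
$$\operatorname{dis}(q_v,f_v)\le(1+3\gamma)\eta+\frac\theta K-\frac\theta{100\sqrt K}.$$
This is at most $\eta$ for $K=\lfloor c/(\gamma^2\log(1/\gamma))\rfloor$. Every $g_0$ has $\operatorname{dis}(g_0,\bar q)\ge(1+3\gamma)\eta$. Apply Lemma 14 with $q$ in the role of $f$ and $\varepsilon=\gamma\eta$. □

Taking $\delta=\gamma\eta$ in Propositions 7 and 10, and rescaling $\gamma$, we obtain the main result.

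**Theorem 15** *Against a move-and-flip adversary of power $\eta$, Gaussian halfspaces can be learned with expected error at most $(1+\gamma)\eta$:*

(a) *in time $(d/\eta)^{\tilde O(1/\gamma^2)}$, for every halfspace;*

(b) *in time $d^{O(\gamma^{-1}\log^3(1/\gamma))}\eta^{-O(1)}$, if both classes have mass at least $C_1\eta$.*

*For small $\gamma$ and $d\ge(\gamma\eta)^{-C}$, SQ policies require cost $d^{\Omega(1/\gamma^2)}$ in case (a) at $\eta=1/10$, and cost $d^{\Omega(1/\gamma)}$ in case (b). Both lower bounds hold against a flip-only adversary.*

## 4 Cost and the Power of the Adversary

We now fix $\mathcal H_p$ and vary $\eta$. The optimal error is $\eta$ throughout, but the cost of approaching it changes.

**Theorem 16** *Fix $p\le1/2$ and $\eta$, and ask for error $\eta+\varepsilon$ on $\mathcal H_p$, with $\varepsilon$ small and $d\ge\varepsilon^{-C}$. Implied constants may depend on $p$ and $\eta$.*

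(a) *If $2\mathcal I(\eta/2)<\mathcal I(p)$, then time $d^{\tilde O(1/\varepsilon)}$ suffices and SQ cost $d^{\Omega(1/\varepsilon)}$ is necessary.*

(b) *If $\eta\le1/10$ and $p\le\eta-\eta^2$, then time $d^{\tilde O(1/\varepsilon^2)}$ suffices and SQ cost $d^{\Omega(1/\varepsilon^2)}$ is necessary.*

PROOF. The condition in (a) implies $\eta<1/4$, and $\mathcal H_{1/2}\subseteq\mathcal H_p$. So Propositions 10 and 12 give everything except the upper bound in (a).

Fix $\eta'>\eta$ with $\kappa=\mathcal I(p)-2\mathcal I(\eta'/2)>0$. Proposition 10, with a constant $\gamma$, yields $g$ with $\|g-h\|_1\le\eta'$ in time $\mathrm{poly}(d/\varepsilon)$, except with probability $\varepsilon/10$.

Among functions $0\le\psi\le1$ of mean at most $\eta'$, the largest value of $\mathbb E[\psi\,|u\cdot x|]$ is $2\mathcal I(\eta'/2)$, attained on the two tails. Since $\mathbb E[h\,u\cdot x]=\varphi(b)\ge\mathcal I(p)$, we have $u\cdot\mathbb E[gx]\ge\kappa$. Also $|\mathbb E[gx]|\le1$. Estimating this vector on fresh Gaussian points and normalizing gives $w$ with $u\cdot w\ge\kappa/2$, except with probability $\varepsilon/10$.

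Use (3.5) with $J=[0,1]$, so that $\Psi_J=\Psi$. By (3.4), $\|\mathcal L\Psi\|_1\le\alpha^2+\alpha=O(\kappa^{-2})$. With $s=c\kappa^2\varepsilon$ and $\tau=\varepsilon/10$, Lemma 8 gives error at most $\eta+\varepsilon/2$ at degree $O(\kappa^{-2}\varepsilon^{-1}\log^3(1/\varepsilon))$. Taking the samples regular with probability $1-\varepsilon/10$ completes the proof. □

For halfspaces through the origin, part (a) covers every $\eta<0.239$. As $p\to0$ we have $\mathcal I(p)\sim p\sqrt{2\log(1/p)}$, so the boundaries of (a) and (b) both lie at $\eta=(1+o(1))p$. For rare classes, then, the exponent changes from linear to quadratic asymptotically at the power needed to erase the smaller class.

## 5 Discussion

For Gaussian halfspaces, the optimal error can be approached within any fixed factor in polynomial time. In both regimes, the upper bound against an adversary who moves points matches, up to logarithmic factors in the exponent, the lower bound against one who only flips labels. When both classes are large, the policy of Proposition 7 predicts nearly optimally in less time than any SQ policy needs to find a classifier that nearly fits the observations.

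The lower bounds concern SQ policies only. Our policies attain the worst-case value $\eta$, and we do not claim that they are optimal for each individual observed distribution. Theorem 16 also leaves a range of powers open, including $\eta$ above about $0.239$ for halfspaces through the origin. Finally, symmetrization along lines makes sense for any distribution, whereas our smoothing step uses Gaussian structure. It would be interesting to know whether the linear exponent persists for log-concave distributions.
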